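# A SHORT PROOF OF THE UNIFORMLY COMPLETE CONSISTENCY OF FREQUENCY POLYGONS UNDER ρ⁻-MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency polygon is studied for a $\rho^-$-mixing random field whose variables share a density that is Lipschitz on $\mathbb R$. A short proof is given of the theorem of Deng, Ding, Wang and Ge (2026) on uniformly complete consistency, with the same rate and under the same bandwidth conditions. The proof starts from the definition of $\rho^-$-mixing and replaces the Rosenthal-type inequality by a one-step recursion for tail probabilities. It treats the whole real line at once and shows that the moment assumption in that theorem can be dropped.

**2020 Mathematics Subject Classification:** Primary 62G07; Secondary 60E15, 60G60, 62G20.

**Key words and phrases:** $\rho^-$-mixing random field, frequency polygon, complete consistency, random splitting.

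## 1. INTRODUCTION

Let $\{X_{\mathbf i},\ \mathbf i\in\mathbb N^d\}$ be a real valued random field. The Euclidean distance between sets $B,D\subset\mathbb N^d$ is written $\operatorname{dist}(B,D)$. Throughout, "increasing" means nondecreasing.

**Definition 1.1.** For $\tau\geqslant1$, let $\rho^-(\tau)$ be the least $r\geqslant0$ such that

$$\operatorname{Cov}(\Phi,\Psi)\leqslant r\sqrt{\operatorname{Var}\Phi\cdot\operatorname{Var}\Psi}$$

whenever $\Phi$ and $\Psi$ are square integrable, coordinatewise increasing functions of $(X_{\mathbf s},\,\mathbf s\in B)$ and $(X_{\mathbf t},\,\mathbf t\in D)$, respectively, and $\operatorname{dist}(B,D)\geqslant\tau$. The field is *$\rho^-$-mixing* if $\rho^-(\tau)\to0$ as $\tau\to\infty$.

This class contains the negatively associated fields and the $\rho^*$-mixing fields. It is due to Zhang and Wang [16], who proved a Rosenthal-type moment inequality for it. Central limit theorems were obtained by Zhang [15], and maximal inequalities for sequences by Wang and Lu [11].

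We now describe the estimator. For $\mathbf n=(n_1,\dots,n_d)\in\mathbb N^d$, put $\hat{\mathbf n}=n_1\cdots n_d$ and $\mathscr R_{\mathbf n}=\{\mathbf i: 1\leqslant i_l\leqslant n_l \text{ for all } l\}$. Every $X_{\mathbf i}$ is assumed to have the law of a variable $X$ with density $f$. Given a bin width $h_{\mathbf n}>0$, the histogram over the bin $I_m=[(m-1)h_{\mathbf n},mh_{\mathbf n})$, $m\in\mathbb Z$, has height

$$b_m=\frac1{\hat{\mathbf n}h_{\mathbf n}}\sum_{\mathbf i\in\mathscr R_{\mathbf n}}I(X_{\mathbf i}\in I_m).$$

The *frequency polygon* interpolates these heights linearly between the midpoints of the bins:

$$f_{\mathbf n}(x)=\Big(\frac12+m-\frac x{h_{\mathbf n}}\Big)b_m+\Big(\frac12-m+\frac x{h_{\mathbf n}}\Big)b_{m+1},\qquad m-\frac12\leqslant \frac{x}{h_{\mathbf n}}<m+\frac12. \tag{1.1}$$

Scott [10] analyzed this estimator for independent data. Carbon et al. [5] treated strongly mixing processes, and Carbon [3] and Carbon et al. [4] treated random fields. Uniform consistency was later established for negatively associated samples (Xing and Yang [14]), $\rho^-$-mixing sequences (Wang et al. [12]) and widely orthant dependent samples (Wu and Wang [13]).

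The closest work is that of Deng et al. [6], who proved uniformly complete consistency for $\rho^-$-mixing fields, first on compact sets and then, under a moment assumption, on $\mathbb R$. Their argument quotes the Rosenthal-type inequality of [16], applies it bin by bin with a large exponent, and handles the tails of $f_{\mathbf n}$ and $f$ in a separate lemma.

The aim of this note is to prove both results by a single elementary argument, without quoting any inequality for dependent variables. The idea is to split a sum of well separated terms into two parts that are nearly equal with high probability. If one part is large, then so is the other, and the mixing condition makes this unlikely.

Several ingredients are borrowed. Splitting a weakly correlated sum at random goes back to Bradley [1] and to Bryc and Smoleński [2], who used it to bound moments. The level-by-level iteration is in the spirit of Gromov and Milman's derivation of concentration from a spectral gap [7]. Controlling a density estimator by the empirical distribution function is the method of Nadaraya [8] and Schuster [9], and the quantile grid is that of the Glivenko–Cantelli theorem. The contribution here is Lemma 3.1, which fixes one good splitting and works directly with tail probabilities.

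Section 2 states the results and Section 3 proves them. For numerical illustrations of the estimator, see [6, Section 3].

The following conventions are used. The indicator of an event $E$ is $I(E)$. We fix an infinite set $\Lambda\subset\mathbb N^d$ of sample sizes; limits are taken as $\hat{\mathbf n}\to\infty$ in $\Lambda$, and $\sum_{\mathbf n}$ runs over $\Lambda$. We write $\xi_{\mathbf n}=o(a_{\mathbf n})$ *completely* if $\sum_{\mathbf n}P(|\xi_{\mathbf n}|>\varepsilon a_{\mathbf n})<\infty$ for all $\varepsilon>0$, and $\xi_{\mathbf n}=O(a_{\mathbf n})$ *completely* if this holds for some $\varepsilon>0$.

## 2. MAIN RESULTS

The assumptions are the first three of [6]:

**(C1)** $h_{\mathbf n}\to0$.

**(C2)** $\nu_{\mathbf n}>0$, $\nu_{\mathbf n}\to0$, and $\liminf\hat{\mathbf n}^{\delta}h_{\mathbf n}\nu_{\mathbf n}>0$ for some $0<\delta<1/2$.

**(C3)** There is $L>0$ such that $|f(x)-f(y)|\leqslant L|x-y|$ for all $x,y\in\mathbb R$.

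**Remark 2.1.** Three points about the formulation in [6] should be noted.

(i) Condition (C3) is worded there for $x,y$ in the support of $f$, but the proof applies it without this restriction. The restricted wording would not suffice: $f_{\mathbf n}$ is continuous, so for the uniform density on $[0,1]$ the supremum of the error over $[-1,2]$ is always at least $1/2$.

(ii) The choice $\Lambda=\mathbb N^d$ gives the series over the whole lattice that are summed in [6], where (C2) is used for all terms of the series. The choice $\Lambda=\{\mathbf n: n_l/n_m<C\text{ for all }l,m\}$ gives the regime denoted there by $\mathbf n\to\infty$. Both are covered.

(iii) The square root in Definition 1.1 is missing from the formula printed in [6]. Without it, rescaling $\Phi$ shows that the coefficient is either $0$ or $\infty$, so the printed condition is a special case of ours.

We begin with a bound valid for every sample size and bin width.

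**Theorem 2.1.** *Assume* (C3), *and let $\tau\geqslant1$ be an integer with $\rho^-(\tau)\leqslant1/4$. Then, for every $\mathbf n\in\mathbb N^d$ and every integer $k\geqslant1$,*

$$P\Big(\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|>\frac{6\tau^dk^2}{h_{\mathbf n}\sqrt{\hat{\mathbf n}}}+2Lh_{\mathbf n}\Big)\leqslant18\,\tau^d\,\hat{\mathbf n}\,2^{-k}. \tag{2.1}$$

**Theorem 2.2.** *Let the field be $\rho^-$-mixing and assume* (C1)–(C3). *Then*

$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=o(\nu_{\mathbf n})+O(h_{\mathbf n})\quad\textit{completely}.$$

*More precisely, for every $\varepsilon>0$,*

$$\sum_{\mathbf n}P\Big(\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|>\varepsilon\nu_{\mathbf n}+2Lh_{\mathbf n}\Big)<\infty. \tag{2.2}$$

**Corollary 2.1.** *Let the field be $\rho^-$-mixing and assume* (C3). *Then, for any bin widths,*

$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=O\Big(h_{\mathbf n}+\frac{(\log\hat{\mathbf n})^2}{h_{\mathbf n}\sqrt{\hat{\mathbf n}}}\Big)\quad\textit{completely}.$$

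**Remark 2.2.** Theorem 2.2 contains Theorems 2.1 and 2.2 of [6]. The first concerns compact sets, and the second assumes in addition that $E|X|^{2/T}<\infty$ for some $T>0$. Corollary 2.1 contains both corollaries of [6], with their factor $\hat{\mathbf n}^{-\delta}$ improved to $\hat{\mathbf n}^{-1/2}(\log\hat{\mathbf n})^2$. We do not claim that this rate is optimal.

**Remark 2.3.** The proofs use mixing only through the existence of one $\tau$ with $\rho^-(\tau)\leqslant1/4$. Lemma 3.1 concerns bounded summands, which is all the problem requires, and it does not recover the general Rosenthal-type inequality.

## 3. A PRELIMINARY LEMMA AND PROOFS OF MAIN RESULTS

### 3.1. A preliminary lemma

**Lemma 3.1.** *Suppose $\rho^-(\tau)\leqslant1/4$. Let $N\geqslant1$, and let $A\subset\mathbb N^d$ consist of at most $N$ sites at mutual distances at least $\tau$. If $g:\mathbb R\to[-1,1]$ is monotone and $Eg(X)=0$, then for every integer $k\geqslant1$,*

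$$P\Big(\sum_{\mathbf i\in A}g(X_{\mathbf i})>2k^2\sqrt N\Big)\leqslant9\cdot2^{-k}.$$

*Proof.* We may assume $k\geqslant4$, since otherwise the bound exceeds $1$. Put $y=k\sqrt N$. For $B\subset A$, let

$$U=\sum_{\mathbf i\in B}g(X_{\mathbf i}),\qquad V=\sum_{\mathbf i\in A\setminus B}g(X_{\mathbf i}).$$

For every increasing $\phi:\mathbb R\to\mathbb R$, Definition 1.1 gives

$$\operatorname{Cov}(\phi(U),\phi(V))\leqslant\tfrac14\sqrt{\operatorname{Var}\phi(U)\cdot\operatorname{Var}\phi(V)}. \tag{3.1}$$

(If $g$ is decreasing, apply the definition to $-\phi(U)$ and $-\phi(V)$. If $B$ or $A\setminus B$ is empty, both sides vanish.)

*Choice of $B$.* As $B$ runs over the subsets of $A$, the difference $U-V=\sum_{\mathbf i\in A}\pm g(X_{\mathbf i})$ runs over all choices of signs. Using $\cosh u\leqslant e^{u^2/2}$, we get

$$2^{-|A|}\sum_{B\subset A}\cosh\frac{U-V}{\sqrt N}=\prod_{\mathbf i\in A}\cosh\frac{g(X_{\mathbf i})}{\sqrt N}\leqslant e^{1/2}<2.$$

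Taking expectations, we can fix a nonrandom $B$ with $E\cosh\big((U-V)/\sqrt N\big)\leqslant2$. The bounds $\cosh u\geqslant1+u^2/2$ and $\cosh u\geqslant 2^{|u|}/2$, with Markov's inequality, then yield

$$E(U-V)^2\leqslant2N,\qquad P(|U-V|>y)\leqslant4\cdot2^{-k}. \tag{3.2}$$

*The first level.* Let $p_j=P(\max\{U,V\}>jy)$ for $j\geqslant1$. Since $U$ and $V$ are centered, (3.1) with $\phi(u)=u$ gives $2EUV\leqslant\frac14(EU^2+EV^2)$. Hence $\frac34(EU^2+EV^2)\leqslant E(U-V)^2\leqslant2N$, and by Chebyshev's inequality

$$p_j\leqslant p_1\leqslant\frac{EU^2+EV^2}{y^2}\leqslant\frac8{3k^2}\leqslant\frac14.$$

*From one level to the next.* If $\max\{U,V\}>(j+1)y$ and $|U-V|\leqslant y$, then both $U$ and $V$ exceed $jy$. By (3.1) with $\phi(u)=I(u>jy)$,

$$P(U>jy,\ V>jy)\leqslant p_j^2+\tfrac14p_j\leqslant\tfrac12p_j.$$

Together with (3.2), this gives

$$p_{j+1}\leqslant\tfrac12p_j+4\cdot2^{-k}.$$

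By induction, $p_j\leqslant2^{-j}+8\cdot2^{-k}$ for all $j\geqslant1$. Therefore $P(U+V>2ky)\leqslant p_k\leqslant9\cdot2^{-k}$. ∎

### 3.2. The proof of Theorem 2.1

Write $N=\hat{\mathbf n}$ and $h=h_{\mathbf n}$, and set

$$F(x)=P(X<x),\qquad F_{\mathbf n}(x)=\frac1N\sum_{\mathbf i\in\mathscr R_{\mathbf n}}I(X_{\mathbf i}<x),\qquad\Delta=\sup_{x\in\mathbb R}|F_{\mathbf n}(x)-F(x)|.$$

The height $b_m=\big(F_{\mathbf n}(mh)-F_{\mathbf n}((m-1)h)\big)/h$ is within $2\Delta/h$ of the average of $f$ over $I_m$. By (1.1), $f_{\mathbf n}(x)$ is a convex combination of the heights of two bins contained in $[x-2h,x+2h]$. By (C3), the average of $f$ over either bin is within $2Lh$ of $f(x)$. Thus

$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|\leqslant\frac{2\Delta}h+2Lh. \tag{3.3}$$

As $F$ is continuous, there are points $-\infty=x_0<x_1<\dots<x_N=\infty$ with $F(x_j)=j/N$. Both $F_{\mathbf n}$ and $F$ are increasing, and they agree at $\pm\infty$, so

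$$\Delta\leqslant\max_{1\leqslant j\leqslant N}|F_{\mathbf n}(x_j)-F(x_j)|+\frac1N. \tag{3.4}$$

Partition $\mathscr R_{\mathbf n}$ into at most $\tau^d$ classes according to the residues of the coordinates modulo $\tau$. Distinct sites in one class are at distance at least $\tau$. Apply Lemma 3.1 to each class and each of the $2N$ monotone functions

$$g(u)=\pm\big(I(u<x_j)-j/N\big),\qquad1\leqslant j\leqslant N.$$

Adding over the classes, we find that outside an event of probability at most $\tau^d\cdot2N\cdot9\cdot2^{-k}$,

$$N|F_{\mathbf n}(x_j)-F(x_j)|\leqslant2\tau^dk^2\sqrt N\quad\text{for all } j.$$

In that case $\Delta\leqslant3\tau^dk^2/\sqrt N$ by (3.4), and (3.3) gives (2.1). ∎

### 3.3. The proofs of Theorem 2.2 and Corollary 2.1

Choose an integer $\tau\geqslant1$ with $\rho^-(\tau)\leqslant1/4$, and take $k=k_{\mathbf n}=\lfloor3\log_2\hat{\mathbf n}\rfloor+1$ in (2.1). The right-hand side is then at most $18\tau^d\hat{\mathbf n}^{-2}$, and

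$$\sum_{\mathbf n\in\mathbb N^d}\hat{\mathbf n}^{-2}=\Big(\sum_{n=1}^\infty n^{-2}\Big)^d<\infty.$$

Since $k_{\mathbf n}=O(\log\hat{\mathbf n})$, this proves Corollary 2.1. Under (C2),

$$\frac{k_{\mathbf n}^2}{h_{\mathbf n}\sqrt{\hat{\mathbf n}}}\cdot\frac1{\nu_{\mathbf n}}=\frac{k_{\mathbf n}^2\,\hat{\mathbf n}^{\delta-1/2}}{\hat{\mathbf n}^\delta h_{\mathbf n}\nu_{\mathbf n}}\to0.$$

Hence the threshold in (2.1) is at most $\varepsilon\nu_{\mathbf n}+2Lh_{\mathbf n}$ for all but finitely many $\mathbf n\in\Lambda$, and (2.2) follows. ∎
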